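# A Short Proof of the Greedy Bound for Bayesian Optimization with Resources

Claude

*Autonomous unpublished manuscript*

## Abstract

Dolatnia, Fern, and Fern (2016) plan resource-constrained Bayesian optimization by tree search, and score each leaf with a greedily chosen set of experiments. Their main theorem says that this set attains a fraction $1/(|R|+2)$ of the best feasible expected improvement for r-uniform costs on $|R|$ resources, and a fraction $1/3$ for partition costs. We prove this theorem from scratch using one pointwise inequality and one pairing of greedy experiments with optimal ones. The proof covers both cost classes at once, requires only integrable outcomes, and invokes no result on matroids or submodular functions. Choosing one order in the pairing more carefully raises the constants to $1/(|R|+1)$ and $1/2$. These are best possible when arbitrary Gaussian outcome models and arbitrary tie-breaking are allowed.

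## Introduction

We study how much is lost by choosing a batch of experiments greedily when the experiments compete for resources. The question arises in Bayesian Optimization with Resources (BOR), introduced by Dolatnia, Fern, and Fern (2016). Their planner values a search leaf by repeatedly adding the affordable experiment that most increases expected improvement (EI). Their main theorem bounds the loss of this rule for two classes of costs, in which all users of a resource consume the same amount of it.

As an example, suppose that an optimal batch contains three fuel cell experiments using a certain bacterial strain. Then there is enough of that strain for three experiments. So the strain cannot stand in the way of the first of them before the greedy rule has used it once, of the second before it has been used twice, or of the third before it has been used three times. This observation, applied to each constraint separately, is all the combinatorics that the theorem needs.

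Our first contribution is a complete proof along these lines. Within each constraint we pair the $j$-th greedy experiment with the $j$-th optimal one, and we charge an optimal experiment to its earliest partner. Our second contribution is to obtain the best constants from the same pairing.

**Related Work.** The original proof shows that EI is submodular, represents the constraints as an intersection of matroids, and then cites the greedy guarantee for such intersections (Calinescu et al. 2007), which is due to Fisher, Nemhauser, and Wolsey (1978). Wilson, Hutter, and Deisenroth (2018) give a short proof of submodularity, but the cited guarantee still has to be proved. Fisher et al. combine a counting bound for every greedy prefix with a summation lemma for decreasing gains. Calinescu et al. (2011) use such counting bounds to divide the optimum into blocks. The shortest complete route that we know uses extendibility (Mestre 2006): one proves an exchange property, and then inductively maintains a shrinking part of the optimum that remains jointly feasible with the greedy set. Ferdous et al. (2021, Theorem 5.1) carry this out for $b$-matchings in graphs. For linear objectives, which do not include EI, Anegg, Angelidakis, and Zenklusen (2020) give a short two-stage charge through saturated constraints.

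Our proof needs no exchange property, no inductive invariant, and no comparison between the gains of different steps. Its ingredients have precedents. Charging to the first conflicting choice is the folklore analysis of greedy matching and set packing. Pairing two solutions within each capacity constraint is how $b$-matchings are shown to be exchange systems (Feldman et al. 2011; see also Fiorini et al. 2026, Appendix A). Bounding a maximum by a threshold plus a sum of excesses is familiar from prophet inequalities (Samuel-Cahn 1984). The simplification comes from making the pairing follow the greedy order, so that these ideas give the theorem directly. The improved constants can also be derived from Fisher et al. by truncating one of the matroids, so we claim only a direct proof of them.

## Problem Setup

**Leaf States.** Let $\mathcal X$ be the space of experiments and $R=\{R_1,\dots,R_n\}$ the set of resources. Experiment $x$ consumes $C_i(x)\ge 0$ units of $R_i$. A leaf state determines a finite set $X'$ of running experiments, a limit $k$ on the number of further experiments, and a vector $r\ge 0$ of resources in stock or in production. A set $X\subseteq\mathcal X$ is *feasible* if
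$$|X|\le k\qquad\text{and}\qquad \sum_{x\in X}C_i(x)\le r_i\quad\text{for all } i .$$
If an experiment may be repeated, we treat its runs as distinct elements of $\mathcal X$. We write $S+x$ for $S\cup\{x\}$.

**Expected Improvement.** The outcomes $y_e$ have a joint posterior distribution given the data at the leaf. We assume only that each is integrable, which holds for any Gaussian process. Fix a reference value $y^*$ and put
$$z_e=\max(y_e-y^*,0),\qquad M(X)=\max_{e\in X\cup X'}z_e,\qquad G(X,y^*)=E[M(X)],$$
where an empty maximum is $0$. We abbreviate $G(X,y^*)$ to $G(X)$. Let $X^*$ be a feasible set maximizing $G$.

**Structured Cost Functions.** Let $U_i=\{x: C_i(x)>0\}$ be the set of users of $R_i$. The cost function is *r-uniform* if each $C_i$ takes a single value $c_i$ on $U_i$. It is a *partition cost function* if, in addition, $\mathcal X$ has a partition $\{X_1,\dots,X_N\}$ such that each $U_i$ is either $\mathcal X$ or one of the $X_j$.

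## Greedy Leaf Evaluation for BOR Planning

**State Evaluation Function.** Start from $S_0=\emptyset$. A *candidate* at step $t$ is an experiment $x\notin S_{t-1}$ for which $S_{t-1}+x$ is feasible. The greedy rule picks a candidate $x_t$ maximizing $G(S_{t-1}+x_t)$, with ties broken arbitrarily, and sets $S_t=S_{t-1}+x_t$. It stops when no candidate remains, say after $m$ steps, and returns $\hat X=S_m$. As in the original theorem, these maximizations are exact. We write
$$\delta_t=G(S_t)-G(S_{t-1})\ge 0,\qquad O=X^*\setminus\hat X .$$

**Approximation Bound.** We first show that it suffices to spread the missed experiments $O$ over steps at which they could have been picked.

**Proposition 1** *Suppose that each $x\in O$ is assigned a step $t(x)\in\{1,\dots,m\}$ at which it is a candidate, and that no step is assigned more than $q$ times. Then $G(X^*)\le (q+1)\,G(\hat X)$.*

*Proof.* For $x\in O$ let $\Delta_x=M(S_{t(x)-1}+x)-M(S_{t(x)-1})\ge 0$. The greedy rule gives $E[\Delta_x]\le\delta_{t(x)}$. Moreover $z_x\le M(S_{t(x)-1})+\Delta_x\le M(\hat X)+\Delta_x$, while every other $e\in X^*\cup X'$ has $z_e\le M(\hat X)$. Hence, for every realization of the outcomes,
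$$M(X^*)\le M(\hat X)+\sum_{x\in O}\Delta_x .$$
Taking expectations gives $G(X^*)\le G(\hat X)+q\sum_t\delta_t$, and $\sum_t\delta_t=G(\hat X)-G(\emptyset)\le G(\hat X)$. □

It remains to find the assignment.

**Definition 1 (Groups)** *The groups are the distinct sets among $\mathcal X,U_1,\dots,U_n$. We let $p$ be the largest number of groups that contain a common experiment.*

For r-uniform costs the constraints on $X$ read $|X\cap\mathcal X|\le k$ and $c_i\,|X\cap U_i|\le r_i$. Thus each constraint caps the number of experiments taken from one group.

**Proposition 2** *If $C$ is r-uniform, then an assignment as in Proposition 1 exists with $q=p$.*

*Proof.* For each group $U$, list $X^*\cap U$ in any order. Call the $j$-th experiment on this list and the $j$-th greedy pick lying in $U$ *partners*, whenever both exist. A pick has at most one partner per group containing it, and so at most $p$ in all.

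Let $x\in O$, and suppose that $S_t$ contains no partner of $x$. If $x$ is $j$-th on the list of a group $U$, then $S_t$ has fewer than $j$ members in $U$, so
$$|(S_t+x)\cap U|\le j\le |X^*\cap U| .$$
Thus $S_t+x$ has no more members than $X^*$ in any group containing $x$, and it agrees with $S_t$ on every other group. As $X^*$ and $S_t$ are feasible, so is $S_t+x$.

Since $\hat X+x$ is infeasible, $\hat X$ must therefore contain a partner of $x$. Let $t(x)$ be the step at which the earliest one is picked. By the previous paragraph, $x$ is a candidate at that step. Step $t$ is assigned only to partners of $x_t$, hence at most $p$ times. □

There are at most $|R|+1$ groups, so $p\le|R|+1$. For a partition cost function, an experiment lies in no group other than $\mathcal X$ and its own part $X_j$, so $p\le2$. The two propositions now give the theorem of Dolatnia, Fern, and Fern.

**Theorem 1** *At every leaf state and for every $y^*$, we have $G(\hat X,y^*)\ge\alpha\,G(X^*,y^*)$, with $\alpha=1/(|R|+2)$ if $C$ is r-uniform and $\alpha=1/3$ if $C$ is a partition cost function.*

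## Worst-Case Results

The proof of Theorem 1 is complete. This section records what else the same pairing yields.

**Sharper Constants.** The lists in Proposition 2 could be ordered arbitrarily. A suitable order for the group $\mathcal X$ saves one charge.

**Theorem 2** *If $|R|\ge1$, then Theorem 1 holds with $\alpha=1/(|R|+1)$ for r-uniform cost functions and with $\alpha=1/2$ for partition cost functions.*

*Proof.* First fix the lists of all groups other than $\mathcal X$. For $x\in X^*$, let $h(x)$ be the earliest step whose pick is a partner of $x$ through one of these groups, with $h(x)=\infty$ if there is none. For the group $\mathcal X$, list $X^*$ as $o_1,o_2,\dots$ in nondecreasing order of $h$. The partner of $o_j$ through $\mathcal X$ is $x_j$ if $j\le m$, and does not exist otherwise. So the assignment of Proposition 2 is
$$t(o_j)=\min\{j,\,h(o_j)\}\qquad (o_j\in O).$$

Suppose that step $t$ is assigned at least twice. Every $o_j$ assigned to it has $j\ge t$ and $h(o_j)\ge t$. Those with $j>t$ have $h(o_j)=t$, and there is at least one of them. The ordering then gives $h(o_t)\le t$, so $h(o_t)=t$ as well if $o_t$ is assigned to $t$. Hence all experiments assigned to $t$ are partners of $x_t$ through groups other than $\mathcal X$, and there are at most $p-1$ of them.

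Proposition 1 therefore applies with $q=\max\{1,p-1\}$. This is at most $|R|$ for r-uniform costs and equals $1$ for partition costs. □

**Tight Examples.** Take $n\ge1$ resources with one unit of each, $k=n+1$, and $X'=\emptyset$. There are $n+2$ experiments: $a$ uses one unit of every resource, $b_i$ uses one unit of $R_i$ only ($1\le i\le n$), and $a'$ uses nothing. With independent standard normal variables $Z_0,\dots,Z_n$, let $y_a=y_{a'}=Z_0$ and $y_{b_i}=Z_i$.

Every singleton has the same value $g=E[\max(Z_0-y^*,0)]>0$, so the greedy rule may pick $a$ first. Then only $a'$ can be added, and $G(\hat X)=g$. On the other hand, $\{a',b_1,\dots,b_n\}$ is feasible. Counting only the disjoint events on which exactly one $Z_i$ exceeds $y^*$ gives
$$G(X^*)\ge (n+1)\,g\,\Phi(y^*)^n ,$$
where $\Phi$ is the standard normal distribution function. As $y^*\to\infty$, the ratio $G(\hat X)/G(X^*)$ therefore tends to $1/(n+1)$.

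These costs are r-uniform, and for $n=1$ they are partition costs with parts $\{a,b_1\}$ and $\{a'\}$. So neither constant in Theorem 2 can be raised over the class of all Gaussian outcome models with arbitrary tie-breaking.

**Inexact Maximization.** In practice $G$ is estimated by sampling. Suppose that each pick comes within $\varepsilon$ of the best value of $G$ available at its step. The pairing is unaffected, since it never refers to $G$. In Proposition 1 we get $E[\Delta_x]\le\delta_{t(x)}+\varepsilon$, and $|O|\le k$. Both theorems then hold in the form $G(\hat X)\ge\alpha\,(G(X^*)-k\varepsilon)$.

## Summary

We gave a self-contained proof of the greedy guarantee for BOR leaf evaluation under r-uniform and partition costs. Greedy and optimal experiments are paired by position within each constraint, each missed experiment is charged to its earliest partner, and a pointwise bound on a maximum adds up the charges. Ordering one list with hindsight gives the constants $1/(|R|+1)$ and $1/2$, which are tight over Gaussian models with arbitrary tie-breaking.
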